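\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}

\title{On the condition number of a restricted additive method: counterexamples, and a short proof for intervals with small uniform overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The main theorem of Galvis (arXiv:1905.12800) bounds the condition number of a one-level restricted additive method for the Poisson equation. We show that it is false in the stated generality: the condition number can grow exponentially with the number of subdomains while the proposed bound grows at most quadratically. This happens on an interval with an overlap as wide as the longest subdomain. In higher dimensions it happens with arbitrarily small overlap, for subdomains that are not shape regular. On an interval with a uniform overlap of at most half the shortest subdomain, we prove the bound by an elementary factorization of the preconditioned operator.

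\medskip
{\bf Keywords:} Restricted Additive Schwarz, Condition Number, Stable Decomposition.
\end{abstract}

\section{Introduction}

The restricted additive Schwarz method (RAS) of Cai and Sarkis \cite{CaiSarkis} solves local problems on overlapping subdomains and keeps each solution only on the original subdomain. The resulting operator is nonsymmetric, so the usual theory of additive methods \cite{TW} does not cover it.

We recall some related work. Frommer and Szyld \cite{FS} gave an algebraic convergence theory for RAS, and Efstathiou and Gander \cite{EG} connected it with the parallel Schwarz iteration. That iteration is studied in one dimension in \cite{CHS}. Sarkis and Dryja \cite{SD} obtained one-dimensional bounds for RAS itself; we have not compared their arguments with ours. Krzysik, Southworth and Al Daas \cite{KSA} show that RAS can fail as a smoother for symmetric positive definite matrices.

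The closest work is that of Galvis \cite{Galvis}, who considers a variant $FE^{T,b}$ in which the gradients of the local solutions are restricted. His main result, Theorem 34, is an estimate for a family of operators $F_\epsilon E^{T,b}$, derived from angles between subspaces. In the limit $\epsilon\to0$ it reads
\begin{equation}\label{claim0}
\kappa(FE^{T,b})\le\sqrt{\nu\rho(\mu)}\,C_EC_F .
\end{equation}
Here $\nu$ counts neighboring subdomains, $\rho(\mu)\le\nu$, and $C_E$, $C_F$ are stable decomposition constants. The full statement is \eqref{claim} below. We know of no later proof or correction.

Our aim was a simpler proof of this theorem at full strength. We do not give one, because \emph{the theorem is false as stated}. We prove the following instead.
\begin{itemize}
\item In every dimension there are decompositions, obtained by enlarging all subdomains by the same width $\delta$, for which the left side of \eqref{claim0} is exponentially large in the number of subdomains and the right side is at most quadratic (Theorem \ref{false}). On an interval the subdomains have lengths $1$, $2$, $3$, and $\delta=3$. In higher dimensions $\delta$ can be arbitrarily small, but the subdomains are not shape regular.
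\item On an interval, if $\delta$ is at most half the shortest subdomain, then the theorem holds and $\sqrt{\nu\rho(\mu)}$ can be replaced by $2$ (Theorem \ref{true}). The proof uses one operator identity and the Cauchy--Schwarz inequality.
\end{itemize}
We do not decide the case of shape regular subdomains with small uniform overlap in dimension two or more. We make no claim about the original RAS operator.

Section \ref{sec:hilbert} treats the abstract results of \cite{Galvis} and identifies the step that fails. Section \ref{sec:methods} defines the methods and their constants. Section \ref{sec:counter} contains the counterexamples, and Section \ref{sec:estimates} proves the estimate on an interval.

\section{The Hilbert space setting}\label{sec:hilbert}

Let $H$ and $G$ be real Hilbert spaces with inner products $a$ and $b$, and let $E,F:G\to H$ be bounded. The superscript $T,b$ denotes the adjoint for these inner products, which also define all operator norms. We put $\kappa(T)=\|T\|\,\|T^{-1}\|$, with $\kappa(T)=\infty$ if $T$ is not invertible. The first lemma is classical; see \cite[Chapter 2]{TW}.

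\begin{lemma}[Lions]\label{lions}
Suppose that each $y\in H$ equals $E\phi$ for some $\phi$ with $\|\phi\|_b\le C_E\|y\|_a$. Then $P=EE^{T,b}$ is invertible, and $a(Py,y)\le C_E^2\|Py\|_a^2$ for all $y\in H$.
\end{lemma}
\begin{proof}
We have $\|y\|_a^2=b(\phi,E^{T,b}y)\le C_E\|y\|_a\,a(Py,y)^{1/2}$. Thus $P$ is coercive and $\|y\|_a\le C_E^2\|Py\|_a$, which gives both assertions.
\end{proof}

The general abstract result \cite[Theorem 12]{Galvis} holds in the following form. It is printed there with $\mathcal R(\widehat E)$ in place of $\mathcal R(\widehat F)$, but its proof applies $Q$ to an element of $\mathcal R(\widehat F)$. The formula below is the composition of the three steps of that proof.

\begin{theorem}[Galvis]
Let $\widehat E$, $\widehat F$ be bounded right inverses of $E$, $F$. If there is a bounded projection $Q$ of $G$ onto $\mathcal R(E^{T,b})$ along $\mathcal N(F)$, then
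\[
(FE^{T,b})^{-1}=\widehat E^{T,b}Q\widehat F,\qquad
\|(FE^{T,b})^{-1}\|\le\|\widehat E\|\,\|Q|_{\mathcal R(\widehat F)}\|\,\|\widehat F\|.
\]
\end{theorem}
\begin{proof}
From $\widehat E^{T,b}E^{T,b}=I$ we get $E^{T,b}\widehat E^{T,b}Q=Q$. Both $I-Q$ and $I-\widehat FF$ map into $\mathcal N(F)$, so $FQ=F$ and $Q\widehat FF=Q$. The products of $FE^{T,b}$ and $\widehat E^{T,b}Q\widehat F$ in the two orders are therefore $FQ\widehat F=I$ and $\widehat E^{T,b}QE^{T,b}=I$.
\end{proof}

The difficulty is to show that $Q$ exists and to bound it. For this, \cite[Theorem 20]{Galvis} takes a space $\widehat G\supset G$ with two inner products $b$, $c$ and a bounded map $R:H\to\widehat G$, and sets
\[
a(E\phi,v)=b(\phi,Rv),\qquad a(F\phi,v)=c(\phi,Rv).
\]
In other words, $E=R^{T,b}|_G$ and $F=R^{T,c}|_G$. That theorem would give a finite bound for $\kappa(FE^{T,b})$ whenever $b$ and $c$ are equivalent and $E$, $F$ have bounded right inverses.

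\begin{example}
Take $H=\mathbb R$, $\widehat G=\mathbb R^3$ and $G=\{x_3=0\}$, with $a$ and $b$ Euclidean. Let
\[
R1=(1,0,1),\qquad c(x,x)=(x_1-x_3)^2+x_2^2+(x_2+x_3)^2 .
\]
Then $R^{T,b}x=x_1+x_3$ and $R^{T,c}x=x_2+x_3$. Hence $Ex=x_1$ and $Fx=x_2$ are both onto, but $FE^{T,b}=0$.
\end{example}

The incorrect step in \cite{Galvis} is the inequality between maximal angles
\[
\Theta_b(\mathcal N(E),\mathcal N(F))\le\Theta_b(\mathcal N(R^{T,b}),\mathcal N(R^{T,c})).
\]
In the example its left side is $\pi/2$ and its right side is $\pi/3$. Theorem 34 of \cite{Galvis} rests on this step.

\section{Additive and restricted methods}\label{sec:methods}

The definitions in this section are those of \cite{Galvis}. A bounded domain $D\subset\mathbb R^d$ is partitioned into subdomains $D_1,\dots,D_{N_S}$, which are enlarged to open sets $\cO_\ell\subset D$. We say that the overlap is \emph{uniform of width $\delta$} when
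\[
\cO_\ell=\{x\in D:\operatorname{dist}(x,D_\ell)<\delta\}\quad\text{for all }\ell .
\]
Let $H=H^1_0(D)$ and $G=\prod_\ell H^1_0(\cO_\ell)$, with local functions extended by zero, and put
\[
a(u,v)=\int_D\nabla u\cdot\nabla v,\qquad b(\{v_\ell\},\{w_\ell\})=\sum_\ell a(v_\ell,w_\ell).
\]
Define $E\{v_\ell\}=\sum_\ell v_\ell$. Then $E^{T,b}u=\{P_\ell u\}$, where $P_\ell$ is the $a$-orthogonal projection onto $H^1_0(\cO_\ell)$. The additive operator is $P=\sum_\ell P_\ell$.

The restricted method uses
\[
a(F\{v_\ell\},v)=\sum_\ell\int_{D_\ell}\nabla v_\ell\cdot\nabla v,\qquad
F_{ov}=E-F,\qquad F_\epsilon=F+\epsilon F_{ov}.
\]
We write $T_\epsilon=F_\epsilon E^{T,b}$, so that
\begin{equation}\label{defT}
a(T_\epsilon u,v)=\sum_\ell\Big(\int_{D_\ell}\nabla P_\ell u\cdot\nabla v
+\epsilon\int_{\cO_\ell\setminus D_\ell}\nabla P_\ell u\cdot\nabla v\Big).
\end{equation}

\subsection{The proposed estimate}

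Let $\nu$ be the largest number of sets $\cO_k$ that meet a given $\cO_\ell$, itself included. Let $\mu_{\ell k}\in[0,1]$ vanish for disjoint sets and satisfy $a(v_\ell,w_k)\le\mu_{\ell k}\|v_\ell\|_a\|w_k\|_a$ on $H^1_0(\cO_\ell)\times H^1_0(\cO_k)$. The spectral radius $\rho(\mu)$ is at most $\nu$.

Take Lipschitz cut-off functions $0\le\eta_\ell\le1$, equal to $1$ on $D_\ell$ and to $0$ on $D\setminus\cO_\ell$, and let $\chi_\ell=\eta_\ell/\sum_k\eta_k$. Then
\[
\widehat Ev=\{\chi_\ell v\},\qquad\widehat Fv=\{\eta_\ell v\}
\]
are right inverses of $E$ and $F$. Let $C_E$ be any constant as in Lemma \ref{lions}, for instance $\|\widehat E\|$, and let $C_F\ge\|\widehat F\|$. Theorem 34 of \cite{Galvis} asserts that, for small $\epsilon>0$, the operator $T_\epsilon$ is invertible and
\begin{equation}\label{claim}
\kappa(T_\epsilon)\le\sqrt{\nu\rho(\mu)}\,C_EC_F\cos(\alpha_E)\,
\frac{1+\epsilon\|F_{ov}\|}{1-\epsilon\|F_{ov}\widehat F\|},
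\end{equation}
where $\alpha_E$ is the minimal angle between $\mathcal R(\widehat E)$ and $\mathcal R(E^{T,b})$.

\begin{lemma}[Size of the constants]\label{size}
Suppose that the overlap is uniform of width $\delta$ and that $D$ lies between two parallel hyperplanes at distance $\lambda$. Choose $\eta_\ell=(1-\operatorname{dist}(\cdot,D_\ell)/\delta)_+$, $C_E=\|\widehat E\|$ and $C_F=\|\widehat F\|$. Then
\[
\sqrt{\nu\rho(\mu)}\,C_EC_F\le\nu^2\big(1+(1+\nu)\lambda/\delta\big)^2 .
\]
\end{lemma}
\begin{proof}
Each point lies in at most $\nu$ sets $\cO_\ell$, and $\sum_k\eta_k\ge1$. Hence the gradients of $\eta_\ell v$ and $\chi_\ell v$ are bounded by $|\nabla v|+(1+\nu)|v|/\delta$ on $\cO_\ell$ and vanish elsewhere. Friedrichs' inequality $\|v\|_{L^2}\le\lambda\|v\|_a$ gives $C_E,C_F\le\sqrt\nu\,(1+(1+\nu)\lambda/\delta)$.
\end{proof}

\subsection{The operators on an interval}

When $d=1$, differentiation identifies $H$ with the functions of mean zero in $L^2(D)$. Let $m_\ell=m_\ell(u)$ be the mean of $u'$ over $\cO_\ell$. Since $u-P_\ell u$ is affine on $\cO_\ell$,
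\begin{equation}\label{local}
(P_\ell u)'=u'-m_\ell\quad\text{on }\cO_\ell .
\end{equation}
Consequently
\begin{equation}\label{oned}
a(T_0u,v)=\int_D r\,v',\qquad\text{where } r=u'-m_\ell\text{ on }D_\ell ,
\end{equation}
and in particular $\|T_0u\|_a\le\|r\|_{L^2}$.

\section{Counterexamples}\label{sec:counter}

To prove $\kappa(T)>\gamma$ it is enough to find $u,w\in H$ with
\begin{equation}\label{test}
\|Tw\|_a\,\|u\|_a>\gamma\,\|w\|_a\,\|Tu\|_a .
\end{equation}
In one dimension, take $w\ne0$ supported in an interval that contains no endpoint of any $\cO_\ell$. All its means $m_\ell$ vanish, so $T_0w=w$. It remains to find $u$ with $\gamma\|r\|_{L^2}<\|u'\|_{L^2}$.

On step functions, the averaging in \eqref{oned} is the transition operator of a random walk on the subdomains. We borrow a familiar idea from Markov chains: a walk that drifts toward two opposite ends takes exponentially long to pass between them. The first example creates the drift with unequal overlaps. The second creates it with a uniform overlap.

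\begin{example}[Equal subdomains]\label{equal}
Let $n\ge1$, $0<\delta\le1/4$ and $D_\ell=(\ell-\frac12,\ell+\frac12)$ for $|\ell|\le n$. At each interface, enlarge the subdomain nearer to the origin by $2\delta$ and the other one by $\delta$. Then $\nu=3$.

Let $u'$ be odd and equal to $1-2^{-\ell}$ on $D_\ell$ for $\ell\ge0$. By symmetry $r=0$ on $D_0$. For $0<\ell<n$,
\[
|\cO_\ell|\,r|_{D_\ell}=\delta\,2^{-\ell}-2\delta\,2^{-\ell-1}=0 .
\]
On $D_{\pm n}$ we have $|r|=\delta2^{-n}/(1+\delta)$ and $|u'|\ge1/2$. Thus $T_0$ satisfies \eqref{test} with $\gamma=2^n$.
\end{example}

\begin{example}[Uniform overlap]\label{uniform}
Let $n\ge1$. Starting with $X_0=(-\frac32,\frac32)$, place consecutive intervals
\[
X_0,\ Y_0,\ Z_0,\ X_1,\ \dots,\ Y_{n-1},\ Z_{n-1},\ X_n
\]
of lengths $|X_j|=3$, $|Y_j|=2$, $|Z_j|=1$, and add their reflections in the origin. This gives $6n+1$ subdomains of an interval of length $12n+3$. Use a uniform overlap of width $3$. Any three consecutive subdomains have total length at least $6$, so $\nu\le7$.

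Put $q=25/26$, $s_0=0$ and $s_{j+1}=s_j+34q^j$. Let $u'$ be odd, with
\[
u'=s_j\ \text{on }X_j,\qquad u'=s_j+15q^j\ \text{on }Y_j,\qquad u'=s_j+22q^j\ \text{on }Z_j .
\]
Again $r=0$ on $X_0$. On the other interior subdomains to the right, the quantity $|\cO_\ell|\,r|_{D_\ell}=\int_{\cO_\ell}(u'|_{D_\ell}-u')$ equals
\begin{align*}
q^j(3\cdot15-1\cdot7-2\cdot19)&=0&&\text{for }Y_j,\\
q^j(1\cdot22+2\cdot7-3\cdot12)&=0&&\text{for }Z_j,\\
q^{j-1}(2\cdot19+1\cdot12)-q^j(2\cdot15+1\cdot22)&=0&&\text{for }X_j,\ 0<j<n .
\end{align*}
So $r$ is supported on $\pm X_n$. There $|r|=50q^{n-1}/6<9q^n$ and $|u'|\ge34$. Thus $T_0$ satisfies \eqref{test} with $\gamma=(26/25)^n$.
\end{example}

\begin{theorem}\label{false}
For each $n\ge1$ there are decompositions with uniform overlap as follows, the constants being chosen as in Lemma \ref{size}.
\begin{enumerate}
\item For $d=1$ and $\delta=3$, there are $6n+1$ subdomains of lengths $1$, $2$, $3$ with
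\[
\kappa(T_0)>(26/25)^n,\qquad\sqrt{\nu\rho(\mu)}\,C_EC_F\le49(32n+9)^2 .
\]
\item For any $d\ge2$ and $0<\delta\le1/4$, there is a box divided into $2n+1$ connected polyhedral subdomains, each containing a cube of side $3/4$, with
\[
\kappa(T_0)>2^n,\qquad\sqrt{\nu\rho(\mu)}\,C_EC_F\le9\big(1+(8n+4)/\delta\big)^2 .
\]
These subdomains are not required to be shape regular.
\end{enumerate}
In both cases, for each sufficiently large $n$, \eqref{claim0} fails and \eqref{claim} fails for all sufficiently small $\epsilon>0$.
\end{theorem}

\begin{proof}
Part 1 is Example \ref{uniform} combined with Lemma \ref{size}. For part 2 we modify Example \ref{equal} in two steps.

\emph{Step 1: slabs.} Take the product of all its intervals with $\Omega=(0,L)^{d-1}$. Let $\varphi$ be the first Dirichlet eigenfunction of $\Omega$, normalized in $L^2$, with eigenvalue $\sigma=(d-1)\pi^2/L^2$. For $V\in H^1_0$ of the box put $v(x)=\int_\Omega V(x,y)\varphi(y)\,dy$. Then, for each subinterval $A$ and each $f\in H^1(A)$,
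\[
\int_{A\times\Omega}\nabla(f\varphi)\cdot\nabla V=\int_A(f'v'+\sigma fv).
\]
Hence the restricted operator of the slabs maps $f\varphi$ to $(T^\sigma f)\varphi$. Here $T^\sigma$ is defined like the one-dimensional $T_0$, with $f'v'+\sigma fv$ replacing $f'v'$ in the local and global forms. As $L\to\infty$ these forms converge in norm to the original ones, so coercivity gives $T^\sigma f\to T_0f$. Since \eqref{test} is strict, we can fix $L\ge1$ so that it holds for the slabs, with $u\varphi$, $w\varphi$ and $\gamma=2^n$. From now on $D_\ell$, $\cO_\ell$ and $P_\ell$ refer to the slabs.

\emph{Step 2: uniform overlap.} For $k\ge2$, let $S_k\subset(0,L)$ consist of $k$ intervals of length $L/k^2$ centered at $(j-\frac12)L/k$, $1\le j\le k$. At each interface $x=x_*$, transfer from the outer slab to the inner one the points with $|x-x_*|<\delta$ and $y_1\in S_k$. The new subdomains $D^k_\ell$ are slabs with thin teeth. They are connected and contain cubes of side $3/4$. Let $\cO_\ell^k$ be their uniform enlargements of width $\delta$, with projections $P_\ell^k$.

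We have $\cO^k_\ell\subset\cO_\ell$, so $\nu\le3$. Both $S_k$ and its complement come within $L/k$ of every point of $(0,L)$. Each compact subset of $\cO_\ell$ therefore lies in $\cO^k_\ell$ for large $k$. For $U\in H$, the function $P_\ell^kU$ is the best approximation of $P_\ell U$ in $H^1_0(\cO_\ell^k)$, so the density of $C_c^\infty(\cO_\ell)$ gives $P_\ell^kU\to P_\ell U$. The volume of the teeth tends to zero, and hence
\[
\sum_\ell 1_{D^k_\ell}\nabla P^k_\ell U\longrightarrow\sum_\ell1_{D_\ell}\nabla P_\ell U\quad\text{in }L^2(D).
\]
By \eqref{defT} the restricted operators converge strongly, so \eqref{test} holds for large $k$. Lemma \ref{size} with $\lambda=2n+1$ completes part 2.

Finally, fix $n$ so large that $\gamma$ exceeds the quadratic bound; in part 1, $n=700$ suffices. As $\epsilon\to0$ we have $T_\epsilon\to T_0$ in norm, so \eqref{test} persists and $\kappa(T_\epsilon)>\gamma$. The right side of \eqref{claim} tends to a limit smaller than $\gamma$.
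\end{proof}

\begin{remark}
Replacing $C_E$ and $C_F$ by larger bounds that are polynomial in $n$ does not restore the estimate. Also, $\kappa(P)\le\nu C_E^2=O(n^2)$ in Theorem \ref{false} for fixed $\delta$. The restricted operator can thus be exponentially worse conditioned than the additive one.
\end{remark}

Non-negativity of the preconditioned operator is also asserted in \cite{Galvis}. In the energy inner product it fails even for equal intervals with small uniform overlap.

\begin{example}
Divide $(-15,15)$ into unit intervals, with uniform overlap $\delta=1/4$. Let $u'$ be odd. On each subdomain in $(0,15)$, let it equal $5$ on the middle half and $7$ on the two outer quarters. By \eqref{oned}, such a subdomain contributes $37-6m_\ell$ to $a(T_0u,u)$. The mean $m_\ell$ is $4$ for the first one, $19/3$ for the next thirteen, and $31/5$ for the last. Therefore
\[
a(T_0u,u)=2\,(13-13-1/5)<0,
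\]
and $a(T_\epsilon u,u)<0$ for small $\epsilon$.
\end{example}

\section{Condition number estimates on an interval}\label{sec:estimates}

Throughout this section $d=1$, $N_S\ge2$, $D_\ell=(x_{\ell-1},x_\ell)$, and the overlap is uniform of width $\delta\le\frac12\min_\ell|D_\ell|$. The intervals $J_i=(x_i-\delta,x_i+\delta)$, $1\le i<N_S$, are then disjoint, and $J_i$ meets only $\cO_i$ and $\cO_{i+1}$. Let $J$ be their union and put $d_i=m_{i+1}-m_i$. Define $K,W_\epsilon:H\to H$, for $0\le\epsilon\le1$, by
\begin{align*}
Ku&=\frac12\sum_id_i(u)\,(\delta-|x-x_i|)_+,\\
a(W_\epsilon z,v)&=\int_{D\setminus J}z'v'+\frac{1+\epsilon}2\int_Jz'v' .
\end{align*}
The function $Ku$ vanishes outside $J$, and in particular at the endpoints of every $\cO_\ell$. So $m_\ell(Ku)=0$ for all $\ell$, and
\begin{equation}\label{K}
K^2=0,\qquad PK=2K,\qquad W_0K=\tfrac12K,\qquad\|Ku\|_a^2=\frac\delta2\sum_id_i^2 .
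\end{equation}
The operator $W_\epsilon$ is symmetric with spectrum in $[\frac{1+\epsilon}2,1]$, and $W_\epsilon=W_0+\epsilon(I-W_0)$. Hence
\begin{equation}\label{W}
\tfrac{1+\epsilon}2\|z\|_a\le\|W_\epsilon z\|_a,\qquad\|W_0z\|_a\le\|W_\epsilon z\|_a .
\end{equation}

\begin{lemma}[Factorization]\label{factor}
For $0\le\epsilon\le1$,
\[
T_\epsilon=W_\epsilon\,P\,\Big(I+\frac{1-\epsilon}{1+\epsilon}K\Big).
\]
In particular, $T_\epsilon$ is invertible.
\end{lemma}
\begin{proof}
Let $y=u+\frac{1-\epsilon}{1+\epsilon}Ku$, which has the same means $m_\ell$ as $u$. By \eqref{defT} and \eqref{local}, $a(T_\epsilon u,v)=\int_Dgv'$ for the following function $g$. On $D_\ell\setminus J$ it is $u'-m_\ell=(Py)'$. On the left half of $J_i$ it is $(u'-m_i)+\epsilon(u'-m_{i+1})$, and on the right half the two means are exchanged. On both halves,
\[
g=(1+\epsilon)\Big(u'-\frac{m_i+m_{i+1}}2\Big)+(1-\epsilon)(Ku)'=\frac{1+\epsilon}2(Py)' .
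\]
Thus $T_\epsilon u=W_\epsilon Py$. The three factors are invertible by coercivity, Lemma \ref{lions} and $K^2=0$, respectively.
\end{proof}

\begin{lemma}[Two energy estimates]\label{energy}
For all $u,y\in H$,
\begin{align}
\|u\|_a^2&\le C_F^2\big(\|T_0u\|_a^2+\|Ku\|_a^2\big),\label{eF}\\
4\|Ky\|_a^2&\le(2C_E^2-1)\|Py\|_a^2 .\label{eE}
\end{align}
\end{lemma}
\begin{proof}
The function $\eta_\ell u$ equals $u$ on $D_\ell$. Beyond each interior endpoint $x_i$ of $D_\ell$, it passes from $u(x_i)$ to $0$ over a length $\delta$. Hence
\[
\|u\|_a^2+\frac2\delta\sum_iu(x_i)^2\le\|\widehat Fu\|_b^2\le C_F^2\|u\|_a^2 .
\]
By \eqref{oned}, summation by parts and the Cauchy--Schwarz inequality,
\[
\|u\|_a^2=a(T_0u,u)-\sum_id_i\,u(x_i)
\le\Big(\|T_0u\|_a^2+\frac\delta2\sum_id_i^2\Big)^{1/2}C_F\|u\|_a .
\]
This is \eqref{eF}.

Now take the means of $y$ and put $z=Py$. On $J_i$ we have $(y'-m_i)^2+(y'-m_{i+1})^2=\frac12(z')^2+\frac12d_i^2$. On $D_\ell\setminus J$ we have $y'-m_\ell=z'$. Integrating and using Lemma \ref{lions},
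\[
\tfrac12\|z\|_a^2+2\|Ky\|_a^2\le\sum_\ell\|P_\ell y\|_a^2=a(Py,y)\le C_E^2\|z\|_a^2 .
\]
This is \eqref{eE}, and it also shows that $2C_E^2\ge1$.
\end{proof}

\begin{theorem}\label{true}
Let an interval be divided into at least two subintervals, with uniform overlap of width $\delta\le\frac12\min_\ell|D_\ell|$. Let $C_E$ and $C_F$ be as in Section \ref{sec:methods}. For $0\le\epsilon\le1$, the operator $F_\epsilon E^{T,b}$ is invertible and
\[
\kappa(F_\epsilon E^{T,b})\le2(1+\epsilon)\,C_EC_F .
\]
For such decompositions \eqref{claim0} holds, and \eqref{claim} holds for every $\epsilon\in[0,1]$ with $\epsilon\|F_{ov}\widehat F\|<1$.
\end{theorem}
\begin{proof}
Put $t=2\epsilon/(1+\epsilon)$. Given $u\in H$, let $y=u+(1-t)Ku$ and $v=T_\epsilon u=W_\epsilon Py$. Since $Ky=Ku$, \eqref{eE} and \eqref{W} give
\[
(1+\epsilon)^2\|Ku\|_a^2\le(2C_E^2-1)\|v\|_a^2 .
\]
By Lemma \ref{factor} and \eqref{K}, $T_0u=W_0Py+tKu$. So $\|T_0u\|_a\le\|v\|_a+t\|Ku\|_a$ by \eqref{W}. Using Cauchy--Schwarz and then $1+t\le(1+\epsilon)^2$,
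\begin{align*}
\|T_0u\|_a^2+\|Ku\|_a^2
&\le(1+t)\big(\|v\|_a^2+t\|Ku\|_a^2\big)+\|Ku\|_a^2\\
&\le(1+t)\big(\|v\|_a^2+(1+\epsilon)^2\|Ku\|_a^2\big)
\le2(1+t)C_E^2\|v\|_a^2 .
\end{align*}
With \eqref{eF} this yields $\|T_\epsilon^{-1}\|^2\le2(1+t)C_E^2C_F^2$.

At each point the sum in \eqref{defT} has at most two terms, with weights $1$ and $\epsilon$. Therefore
\[
\|T_\epsilon u\|_a^2\le(1+\epsilon^2)\sum_\ell\|P_\ell u\|_a^2
\le(1+\epsilon^2)\sum_\ell\int_{\cO_\ell}(u')^2\le2(1+\epsilon^2)\|u\|_a^2 .
\]
For $\epsilon\le1$ we have $(1+\epsilon^2)t\le2\epsilon$, so $(1+\epsilon^2)(1+t)\le(1+\epsilon)^2$. The bound on $\kappa$ follows.

It remains to compare the constants with those in \eqref{claim}. Take $0\ne w\in H^1_0(x_1,x_1+\delta)$. It belongs to the first two local spaces, so $\nu\ge2$ and $\mu_{\ell k}=1$ for $\ell,k\le2$. This gives $\rho(\mu)\ge2$. Also $F_{ov}(w,0,\dots,0)=w$, so $\|F_{ov}\|\ge1$. Finally, any $f\in H^1_0(x_0,x_1-\delta)$ satisfies $\widehat Ef=(f,0,\dots,0)=E^{T,b}f$, so $\cos(\alpha_E)=1$. The right side of \eqref{claim} is therefore at least $2(1+\epsilon)C_EC_F$.
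\end{proof}

\begin{thebibliography}{9}

\bibitem{CaiSarkis} X.-C. Cai and M. Sarkis. A restricted additive Schwarz preconditioner for general sparse linear systems. \emph{SIAM J. Sci. Comput.}, 21:792--797, 1999.

\bibitem{CHS} G. Ciaramella, M. Hassan, and B. Stamm. On the scalability of the parallel Schwarz method in one-dimension. arXiv:1912.10971, 2019.

\bibitem{EG} E. Efstathiou and M. J. Gander. Why restricted additive Schwarz converges faster than additive Schwarz. \emph{BIT}, 43:945--959, 2003.

\bibitem{FS} A. Frommer and D. B. Szyld. An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms. \emph{SIAM J. Numer. Anal.}, 39:463--479, 2001.

\bibitem{Galvis} J. Galvis. On condition numbers of symmetric and nonsymmetric domain decomposition methods. arXiv:1905.12800, 2019.

\bibitem{KSA} O. A. Krzysik, B. S. Southworth, and H. Al Daas. Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids. arXiv:2606.18404, 2026.

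\bibitem{SD} M. Sarkis and M. Dryja. Convergence bounds for one-dimensional ASH and RAS. In \emph{Domain Decomposition Methods in Science and Engineering XXVI}. Springer.

\bibitem{TW} A. Toselli and O. Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\end{thebibliography}

\end{document}
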